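# A short proof of the convergence rates for Landweber iteration in Hilbert scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence rate theorem of Egger and Neubauer for preconditioned nonlinear Landweber iteration. The hypotheses are theirs: an injective, properly scaled linearization with a one-sided Hilbert scale bound, a Hölder condition on the derivative, and a source condition with admissible exponent and small source element. The error is measured in a single norm that changes with the iteration index. In this norm the coupled estimates of the original proof are replaced by one scalar inequality, whose kernel contains no parameter of the problem. The argument also recovers their bounds for the iterates, the residuals and the stopping index, with smaller constants, under an explicit smallness condition and for every discrepancy parameter $\tau>1$.

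## 1 Introduction

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be an operator between Hilbert spaces. We want to approximate a solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$.

Fix a densely defined selfadjoint operator $L$ in $\mathcal X$ with a positive lower bound. It generates the Hilbert scale $(\mathcal X_t)_{t\in\mathbb R}$ with norms $\|x\|_t=\|L^tx\|$, and $L^t$ extends to an isometry from $\mathcal X_t$ onto $\mathcal X$ (cf. [3, Section 8.4]). Landweber iteration in $\mathcal X_s$ reads

$$x_{k+1}^\delta=x_k^\delta+L^{-2s}F'(x_k^\delta)^*\big(y^\delta-F(x_k^\delta)\big),\qquad x_0^\delta=x_0. \tag{1.2}$$

The discrepancy principle stops it at the first index $k=k_*$ with

$$\|y^\delta-F(x_k^\delta)\|<\tau\delta . \tag{1.3}$$

We put $k_*=\infty$ if there is no such index, in particular if $\delta=0$.

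Rates for nonlinear problems were proved by Hanke, Neubauer and Scherzer [6] for $s=0$, and by Neubauer [11] in Hilbert scales. Egger and Neubauer [2] treated the preconditioned case $s\le0$, assuming only an upper bound for $\|F'(x^\dagger)x\|$ in the scale; see also [10, 12]. Their main result is [2, Theorem 3.6], together with the iteration estimates of [2, Proposition 3.5].

The proof in [2] follows two norms of the error, which are coupled through interpolation and six convolution sums with parameter-dependent exponents. The closest later argument known to us is that of Jin and Tautenhahn [9] for inexact Newton methods under a two-sided bound. It uses two norms, four nonlinear convolution sums and a summation lemma with three cases. Jin [8] avoids such sums by an energy argument, but assumes range invariance and the benchmark source condition. In the notation below, this corresponds to the single case $s=0$, $u=b=a$, $\beta=1$.

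Here we follow only one quantity,

$$\|(I+kA)^\theta v_k\|,$$

where $A$ is the linearized normal operator, $v_k$ is the source element of the $k$-th error, and $\theta$ is the expected decay exponent of the residual. A uniform bound on this quantity gives the decay of the error in all relevant norms at once. If the nonlinear terms are measured with the weight $(I+kA)^{\theta-1}$, then $\theta$ cancels, and a perturbation made at step $j$ is amplified at step $k$ by at most $(k+1)/(k-j)$. The induction therefore needs no interpolation and no case distinctions, and its only sum is dominated by a multiple of $\sum m^{-1-\varepsilon}$.

Variation of constants and induction on $k$ are retained from [2, 6, 11]. The treatment of the noise in the residual, which permits $\tau>1$, comes from the linear theory [3] and is used in [9]. Our final passage from the iteration estimates to the rate in $\delta$ also follows [9]. For convergence of nonlinear Landweber iteration with $\tau$ near one, see Hanke [5]. Time-weighted norms are classical for parabolic equations [4], and powers of a shifted operator $\alpha I+A$ are familiar weights in regularization theory (e.g. [1]). Our contribution is the pair of weights above and the resulting reduction to Lemma A.1.

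Section 2 introduces the spaces and recalls the linear result. Section 3 contains the nonlinear theorem, and Section 4 an example. The induction is carried out in the appendix. Beyond basic Hilbert space theory, the only result we quote is the Heinz inequality.

## 2 Linear Problems

Let $T:\mathcal X\to\mathcal Y$ be linear and bounded.

**Assumption 2.1**

(L1) *There are $a,\overline m>0$ with $\|Tx\|\le\overline m\|x\|_{-a}$ for all $x\in\mathcal X$. The continuous extension of $T$ to $\mathcal X_{-a}$, also written $T$, is injective.*

(L2) *We have $s\ge-a/2$, and $B:=TL^{-s}$ satisfies $\|B\|\le1$.*

Put $A:=B^*B$. Then $A$ is injective, $0\le A\le I$, and the polar decomposition reads $B=UA^{1/2}$ with $U^*U=I$. Given a smoothness index $u>0$, we write

$$\sigma:=2(a+s),\qquad \theta:=\frac{a+u}{\sigma}.$$

**Definition 2.2** (cf. [2]) *The shifted space $\mathcal X_r^s$ consists of all $x\in\mathcal X_s$ with $L^sx\in\mathcal D(A^{(s-r)/\sigma})$. Its norm is*

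$$|x|_r:=\|A^{(s-r)/\sigma}L^sx\|.$$

*For $x\in\mathcal X_u^s$ we call $v=A^{(s-u)/\sigma}L^sx$ the source element of $x$.*

We need the following standard properties.

**Proposition 2.3** *Let Assumption 2.1 hold.*

*(i) If $x\in\mathcal X_u^s$ has source element $v$, then for $-a\le r\le u$,*

$$|x|_r=\|A^{(u-r)/\sigma}v\|,\qquad Tx=UA^\theta v,\qquad |x|_{-a}=\|Tx\|, \tag{2.1}$$

$$|x|_r\le|x|_u^{\frac{a+r}{a+u}}\,|x|_{-a}^{\frac{u-r}{a+u}}. \tag{2.2}$$

*(ii) We have $\mathcal X_u^s\subset\mathcal X_0^s\subset\mathcal X$. If $s\le0$, then*

$$\|x\|\le\overline m^{\,-s/(a+s)}|x|_0\qquad\text{for all }x\in\mathcal X_0^s. \tag{2.3}$$

**Proof** The identities (2.1) and the first inclusion follow from the definitions. Estimate (2.2) is Hölder's inequality for the spectral measure of $v$. If $s>0$, then $\mathcal X_0^s\subset\mathcal X_s\subset\mathcal X$.

Let $s\le0$. The Heinz inequality [7] states: if $P,Q$ are bounded nonnegative selfadjoint operators with $\|Ph\|\le\|Qh\|$ for all $h$, then $\|P^\nu h\|\le\|Q^\nu h\|$ for all $h$ and all $\nu\in[0,1]$. With $P=A^{1/2}$, $Q=\overline mL^{-a-s}$ and $\nu=-s/(a+s)$, it gives $\|A^{-s/\sigma}h\|\le\overline m^\nu\|L^sh\|$. Write $L^sx=A^{-s/\sigma}z$, where $\|z\|=|x|_0$. For $h\in\mathcal D(L^{-s})$,

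$$|\langle L^sx,L^{-s}h\rangle|=|\langle z,A^{-s/\sigma}L^{-s}h\rangle|\le\overline m^\nu|x|_0\|h\|.$$

As $L^{-s}$ is selfadjoint, $x=L^{-s}L^sx$ lies in $\mathcal X$ and satisfies (2.3). ∎

From now on,

$$e_k:=x_k^\delta-x^\dagger,\qquad d_k:=y^\delta-F(x_k^\delta),\qquad \xi:=y^\delta-y,\qquad E:=|e_0|_u .$$

The polynomials $g_k(\lambda):=\sum_{j=0}^{k-1}(1-\lambda)^j$ satisfy

$$0\le g_k(\lambda)\le k,\qquad 0\le\lambda g_k(\lambda)\le1\qquad(0\le\lambda\le1). \tag{2.4}$$

In particular $0\le UAg_k(A)U^*\le I$, so that

$$\|\xi-UAg_k(A)U^*\xi\|\le\delta. \tag{2.5}$$

For completeness we include the linear result [2, Theorem 2.6] with its classical proof. It is not used later.

**Theorem 2.4** *Let $F=T$ satisfy Assumption 2.1 with $s\le0$. Let $Tx^\dagger=y$, $\delta>0$, and $e_0\in\mathcal X_u^s$ for some $u>0$. If $k\sim(E/\delta)^{1/\theta}$, or if $k=k_*$ with $\tau>1$, then*

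$$\|x_k^\delta-x^\dagger\|\le C\,E^{\frac a{a+u}}\delta^{\frac u{a+u}},$$

*with $C$ independent of $E$ and $\delta$.*

**Proof** We have $e_k=e_k'+e_k''$, where $L^se_k'=(I-A)^kL^se_0$ and $L^se_k''=g_k(A)A^{1/2}U^*\xi$. Since $\lambda^p(1-\lambda)^k\le(p/(k+p))^p$ for $p>0$, and since $a\le\sigma$, (2.1) and (2.4) give

$$|e_k'|_r\le CE(k+1)^{-(u-r)/\sigma}\quad(-a\le r\le u),\qquad |e_k''|_0\le\delta\|A^{1-a/\sigma}g_k(A)\|\le\delta k^{a/\sigma}.$$

With (2.3), this settles the a priori rule.

By (2.5), $\|d_k\|$ and $|e_k'|_{-a}$ differ by at most $\delta$. Thus $(\tau-1)\delta\le CE(k+1)^{-\theta}$ for all $k<k_*$, which gives the required bound on $|e_{k_*}''|_0$. Also $|e_{k_*}'|_{-a}\le(\tau+1)\delta$, and (2.2) gives the required bound on $|e_{k_*}'|_0$. ∎

## 3 Nonlinear Problems

We work under the hypotheses of [2, Assumptions 3.1 and 3.3].

**Assumption 3.1**

(N1) *$F$ is continuous and Fréchet differentiable, $F(x^\dagger)=y$, and $T:=F'(x^\dagger)$ satisfies Assumption 2.1.*

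(N2) *For some $\rho>0$, the set $\mathcal B:=\{x^\dagger+e:\ e\in\mathcal X_0^s,\ |e|_0\le\rho\}$ is contained in $\mathcal D(F)$.*

(N3) *There are $b\in[0,a]$, $\beta\in(0,1]$ and $c>0$ such that*

$$\|(F'(x)-T)h\|\le c\,|x-x^\dagger|_0^\beta\,|h|_{-b}\qquad\text{for all }x\in\mathcal B,\ h\in\mathcal X\cap\mathcal X_s .$$

(N4) *$x_0-x^\dagger\in\mathcal X_u^s$, where $(a-b)/\beta<u\le b+2s$.*

Condition (N4) forces $s>-a/2$, so the lower bound on $s$ in (L2) is no additional restriction. It also shows that

$$\varepsilon:=\frac{\beta u+b-a}{\sigma},\qquad \kappa:=\frac{b+2s-u}{\sigma}$$

satisfy

$$\varepsilon>0,\qquad 0\le\kappa\le1-\theta,\qquad \kappa+\frac{\beta u}\sigma+\theta=1+\varepsilon. \tag{3.1}$$

Since $\mathcal B$ is convex, (N3) and the mean value inequality yield

$$\|F(x^\dagger+e)-y-Te\|\le c\,|e|_0^\beta\,|e|_{-b}\qquad\text{if }x^\dagger+e\in\mathcal B. \tag{3.2}$$

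Given $\tau>1$, put $R:=\frac{2(\tau+1)}{\tau-1}E$. Our smallness condition is

$$R\le\rho,\qquad 16\,(1+1/\varepsilon)\,c\,R^{1+\beta}\le E. \tag{3.3}$$

It does not involve $\delta$, and it holds for all sufficiently small $E=|x_0-x^\dagger|_u$.

**Proposition 3.2** *Let $\tau>1$ and $\delta\ge0$, and let Assumption 3.1 and (3.3) hold. Then the iterates with $k\le k_*$ are well defined, lie in $\mathcal B$, and satisfy*

$$|x_k^\delta-x^\dagger|_r\le\frac{2(\tau+1)}{\tau-1}\,E\,(k+1)^{-\frac{u-r}{2(a+s)}},\qquad -a\le r\le u. \tag{3.4}$$

*For $k<k_*$,*

$$\|y^\delta-F(x_k^\delta)\|\le\frac{2\tau}{\tau-1}\,E\,(k+1)^{-\frac{a+u}{2(a+s)}}. \tag{3.5}$$

*If $\delta=0$, both estimates thus hold for all $k$. If $\delta>0$, then*

$$k_*\le\Big(\frac{2}{\tau-1}\,\frac E\delta\Big)^{\frac{2(a+s)}{a+u}}. \tag{3.6}$$

The proof is in the appendix. We deduce the main theorem.

**Theorem 3.3** *Let $\tau>1$ and $\delta>0$, and let Assumption 3.1 and (3.3) hold. Then, for $-a\le r\le u$,*

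$$|x_{k_*}^\delta-x^\dagger|_r\le2(\tau+1)\Big(\frac E{\tau-1}\Big)^{\frac{a+r}{a+u}}\delta^{\frac{u-r}{a+u}}. \tag{3.7}$$

*If $s\le0$, it follows that*

$$\|x_{k_*}^\delta-x^\dagger\|=O\big(\delta^{\frac u{a+u}}\big). \tag{3.8}$$

**Proof** Let $e:=e_{k_*}$. By (3.4) we may assume $E>0$, and we have $|e|_u\le R$ and $t:=\|Te\|/R\le1$. Now (2.2) reads

$$|e|_r\le R\,t^{\frac{u-r}{a+u}}. \tag{3.9}$$

Insert this into (3.2). Since $\beta u+b>a$, and $cR^{1+\beta}\le R/2$ by (3.3),

$$\|F(x_{k_*}^\delta)-y-Te\|\le cR^{1+\beta}\,t^{\frac{\beta u+b+u}{a+u}}\le\tfrac12Rt .$$

By (1.3), $Rt=\|Te\|\le(\tau+1)\delta+\frac12Rt$. Hence $t\le2(\tau+1)\delta/R$, and (3.9) gives (3.7). For (3.8), take $r=0$ and use (2.3). ∎

**Remark 3.4** In [2] these results are stated for $\tau>2$ and $-a\le r\le0$. The constants there which correspond to those in (3.4), (3.5) and (3.6) are larger, because for $\tau>2$,

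$$\frac{2(\tau+1)}{\tau-1}<\frac{4(\tau-1)}{\tau-2},\qquad \frac{2\tau}{\tau-1}<\frac{2\tau^2}{\tau-2},\qquad \frac2{\tau-1}<\frac{2\tau}{\tau-2}.$$

So Proposition 3.2 and Theorem 3.3 contain every assertion of [2, Proposition 3.5 and Theorem 3.6].

## 4 An example

**Example 4.1** *The classical iteration.* Suppose that $T=F'(x^\dagger)$ is injective with nonclosed range and $\|T\|\le1$. Suppose also that the ball $\|x-x^\dagger\|\le\rho$ lies in $\mathcal D(F)$, and that on this ball

$$F'(x)=Q_xT,\qquad\|Q_x-I\|\le c\|x-x^\dagger\|.$$

Let $x_0-x^\dagger=(T^*T)^\mu v$ with $0<\mu\le1/2$. Then Assumption 3.1 holds with $L=(T^*T)^{-1/2}$, $s=0$, $a=b=\beta=1$ and $u=2\mu$. Here $E=\|v\|$ and $\varepsilon=\mu$. For $\tau>1$ and under (3.3), we recover the rates of [6]:

$$k_*=O\big(\delta^{-\frac2{2\mu+1}}\big),\qquad\|x_{k_*}^\delta-x^\dagger\|=O\big(\delta^{\frac{2\mu}{2\mu+1}}\big).$$

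## Appendix

Set $S_k:=I+kA$. Since $1+k\lambda\ge\max\{1,(k+1)\lambda\}$ on $[0,1]$,

$$\|A^pS_k^{-q}\|\le(k+1)^{-p}\qquad\text{for }0\le p\le q. \tag{A.1}$$

**Lemma A.1** *Let $0\le\theta\le1$, $\varepsilon>0$ and $\eta\ge0$. Suppose that for $0\le j<k$,*

$$w_{j+1}=(I-A)w_j+f_j,\qquad\|S_j^{\theta-1}f_j\|\le\eta\,(j+1)^{-1-\varepsilon}.$$

*Then $\|S_k^\theta w_k\|\le\|w_0\|+4(1+1/\varepsilon)\,\eta$.*

**Proof** For $0\le i,j\le k$ and $\lambda\in[0,1]$, the inequality $(1-\lambda)^i\le(1+i\lambda)^{-1}$ gives

$$(1+k\lambda)^\theta(1-\lambda)^i(1+j\lambda)^{1-\theta}\le\frac{1+k\lambda}{1+i\lambda}\le\frac{k+1}{i+1}.$$

Applying this to $w_k=(I-A)^kw_0+\sum_{j<k}(I-A)^{k-1-j}f_j$, we obtain

$$\|S_k^\theta w_k\|\le\|w_0\|+\sum_{j=0}^{k-1}\frac{k+1}{k-j}\,\|S_j^{\theta-1}f_j\|\le\|w_0\|+\eta\sum_{j=0}^{k-1}\Big(\frac1{k-j}+\frac1{j+1}\Big)(j+1)^{-\varepsilon}.$$

Each term of the last sum is at most $2m^{-1-\varepsilon}$, where $m=\min\{k-j,j+1\}$. Each value of $m$ occurs at most twice, and $\sum_{m\ge1}m^{-1-\varepsilon}\le1+1/\varepsilon$. ∎

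**Proof of Proposition 3.2**

*The recursion.* Suppose that $x_k^\delta\in\mathcal B$ and that $e_k\in\mathcal X_u^s$, with source element $v_k$. Put $q_k:=F(x_k^\delta)-y-Te_k$, so that

$$d_k=\xi-UA^\theta v_k-q_k. \tag{A.2}$$

We have $b+s>0$ by (N4). By (N3), the rule $A^{(b+s)/\sigma}z\mapsto(F'(x_k^\delta)-T)L^{-s}z$ for $z\in\mathcal D(L^{-s})$ extends from its dense domain to an operator $G_k:\mathcal X\to\mathcal Y$ with $\|G_k\|\le c|e_k|_0^\beta$. Taking adjoints gives

$$L^{-s}F'(x_k^\delta)^*=A^{1/2}U^*+A^{(b+s)/\sigma}G_k^* .$$

Applying $A^{(s-u)/\sigma}$ turns the two exponents into $1-\theta$ and $\kappa$, both nonnegative by (3.1). Hence the step (1.2) is well defined, $e_{k+1}\in\mathcal X_u^s\subset\mathcal X$, and $v_{k+1}=v_k+(A^{1-\theta}U^*+A^\kappa G_k^*)d_k$.

Subtract the propagated noise by setting

$$n_k:=g_k(A)A^{1-\theta}U^*\xi,\qquad w_k:=v_k-n_k .$$

Since $n_{k+1}=(I-A)n_k+A^{1-\theta}U^*\xi$, (A.2) yields

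$$w_{k+1}=(I-A)w_k+f_k,\qquad f_k:=A^\kappa G_k^*d_k-A^{1-\theta}U^*q_k. \tag{A.3}$$

By (2.4),

$$\|S_k^\theta n_k\|\le\delta\sup_{0\le\lambda\le1}\big((1+k\lambda)g_k(\lambda)\big)^\theta\big(\lambda g_k(\lambda)\big)^{1-\theta}\le2\delta k^\theta. \tag{A.4}$$

*The induction.* We show, for all integers $k\le k_*$, that $e_k\in\mathcal X_u^s$ and

$$\|S_k^\theta w_k\|\le\tfrac32E,\qquad\delta k^\theta\le\frac{2E}{\tau-1}. \tag{A.5}$$

This holds for $k=0$, because $\|w_0\|=E$. Suppose it holds for all indices up to $k$. By (A.4),

$$\|S_k^\theta v_k\|\le\tfrac32E+\frac{4E}{\tau-1}\le R .$$

With (2.1) and (A.1), this gives (3.4) at the index $k$, for every $r\in[-a,u]$. In particular $x_k^\delta\in\mathcal B$. The cases $r=0$ and $r=-b$, together with (3.2), give

$$\|G_k\|\le cR^\beta(k+1)^{-\beta u/\sigma},\qquad\|q_k\|\le cR^{1+\beta}(k+1)^{-\theta-\varepsilon}.$$

Now let $k<k_*$. By (A.2), $d_k=(\xi-UAg_k(A)U^*\xi)-UA^\theta w_k-q_k$. Using (2.5), (A.1), (A.5) and $cR^{1+\beta}\le E/2$, we find

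$$\tau\delta\le\|d_k\|\le\delta+2E(k+1)^{-\theta}.$$

This proves the second inequality of (A.5) for $k+1$. Substituting that inequality for $\delta$ on the right gives (3.5), and hence $\|d_k\|\le R(k+1)^{-\theta}$. By (A.1) and (3.1),

$$\|S_k^{\theta-1}f_k\|\le(k+1)^{-\kappa}\|G_k\|\,\|d_k\|+(k+1)^{\theta-1}\|q_k\|\le2cR^{1+\beta}(k+1)^{-1-\varepsilon}.$$

The same bound holds at all earlier indices. Lemma A.1, applied to (A.3), and condition (3.3) therefore give

$$\|S_{k+1}^\theta w_{k+1}\|\le E+8(1+1/\varepsilon)\,cR^{1+\beta}\le\tfrac32E .$$

This completes the induction, in the course of which (3.4) and (3.5) were proved. If $\delta>0$, the second inequality of (A.5) shows that $k_*$ is finite and satisfies (3.6). ∎
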